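# Every Finite Part of a BCI-Algebra Embeds in a Finite BCI-Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that BCI-algebras, and BCI-algebras with condition (S), have the finite embeddability property. Hence a universal sentence true in all finite BCI-algebras is true in all BCI-algebras, and finitely presented BCI-algebras are residually finite. A partial subalgebra with $n$ elements embeds in a BCI-algebra whose order is at most a tower of twos of height $O(n)$. This is optimal up to the constant in the height, even if only branches are counted. There are partial subalgebras with $O(k)$ elements, meeting only three branches, such that every BCI-algebra containing one of them has more than $T(k)/6$ branches, where $T(k)$ is a tower of $k$ twos.

**AMS (MOS) Subject Classification Codes:** 03G25, 06F35, 03B47.

**Keywords and Phrases:** BCI-algebras, finite embeddability property, center, branch, condition (S).

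## 1. Introduction

Iséki's BCI-algebras [10] include both BCK-algebras and abelian groups under subtraction. Each is a union of branches indexed by an abelian group, its center. Algebras of small order were studied in [1, 6, 14]. Nisar and Bhatti [16, 17] start from the center and a partly filled multiplication table, and complete the table branch by branch, rejecting entries that contradict the axioms. Their procedure suggests the following question.

> Suppose that a finite, partly filled table can be completed to a BCI-algebra when new elements are allowed. Can it be completed to a finite one? If so, how many elements and branches are needed?

The first part asks for the *finite embeddability property* [4]. Equivalently, it asks whether every universal law of the finite BCI-algebras is a law of all BCI-algebras.

For BCK-algebras the answer is known. Meyer and Ono [15] proved the finite model property, and Blok and van Alten [2] proved finite embeddability. The argument of [2] needs the constant to be the least element, and the same paper shows that the property fails for commutative residuated structures without this assumption. In a BCI-algebra the constant is only minimal. Raftery and van Alten [19] identified BCI-algebras with the subreducts of commutative residuated ordered monoids with minimal zero, and Kashima and Komori [11] proved that their identities are decidable. Buszkowski's finite model theorem [3] concerns the logic BCI, whose models need not be BCI-algebras. To our knowledge, finite embeddability of BCI-algebras has remained unsettled.

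We answer both parts of the question. Theorem 1 shows that a finite completion always exists. Theorem 2 bounds its order by a tower of twos of linear height. Theorem 3 shows that a tower of linear height can be necessary even for the number of branches.

The difficulty is that the center must be replaced by a finite group, and torsion in the center forces new inequalities inside the branches. Lemma 5 shows that a suitable finite quotient creates no such inequality between the given elements. Theorem 3 shows that keeping their branches distinct is far from enough.

Several tools are borrowed. Algebras of upward closed sets are used in [2], and weakening rules with a side condition in a group occur in [5, 11]. The induction in Lemma 5 adapts Rackoff's method [18], in the branching form of Lazić and Schmitz [12]. Two of the three constructions in Section 6 adapt devices of [12] and of Hopcroft and Pansiot [8]. Tanaka [20] used [12] to show that deducibility in BCK-logic has tower complexity. That result concerns algebras with a single branch.

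## 2. Preliminaries

**Definition 2.1** [10]. A *BCI-algebra* is an algebra $(X,*,o)$ in which

1. $((x*y)*(x*z))*(z*y)=o$,
2. $(x*(x*y))*y=o$,
3. $x*x=o$,
4. $x*y=o=y*x$ implies $x=y$.

We write $x\le y$ for $x*y=o$. The algebra has *condition (S)* if there is an operation $\circ$ with $(x*y)*z=x*(y\circ z)$.

We use the following standard facts [9, 10, 13, 16].

**(2.1)** The relation $\le$ is a partial order in which $o$ is minimal. We have $x*o=x$ and $(x*y)*z=(x*z)*y$. If $x\le y$, then $x*z\le y*z$.

**(2.2)** The minimal elements form the *center* $I_X$. It is an abelian group with zero $o$, in which $*$ is subtraction. Each $x$ lies above exactly one minimal element $\iota(x)$. The fibres of $\iota$ are the *branches*.

**(2.3)** We have $\iota(x*y)=\iota(x)-\iota(y)$. If $z\in I_X$, then $z*y=z-\iota(y)$.

**Definition 2.2.** A *table* in $X$ is a finite set $B\subseteq X$ containing $o$, together with its *entries*: the equations $a*b=c$ that hold in $X$ with $a,b,c\in B$. If $X$ has condition (S), we may also include the true equations $a\circ b=c$ with $a,b,c\in B$. We then speak of an *(S)-table*.

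A *completion* is a BCI-algebra $Y$ with an injective map $\varphi:B\to Y$ preserving $o$ and all entries. For an (S)-table, $Y$ must have condition (S).

**Definition 2.3.** A *monomial* over a finite alphabet is a commutative word. We write $1$ for the empty monomial, $u_a$ for the exponent of the letter $a$ in $u$, and $|u|$ for the length of $u$.

A map $p$ from the alphabet to an abelian group extends by $p(u)=\sum_a u_a\,p(a)$. We call $p(u)$ the *weight* of $u$, and call $u$ *null* if $p(u)=0$.

If the letters of $u=a_1\cdots a_s$ are elements of $X$, we put
$$x*u=(\cdots(x*a_1)*\cdots)*a_s,\qquad x*1=x .$$
By (2.1), the order of the letters does not matter.

We also need two classical lemmas.

**(2.4)** (Dickson) A set of monomials over a finite alphabet, none of which divides another, is finite.

**(2.5)** (Steinitz; see [7]) Finitely many vectors of norm at most $1$ in an $n$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $n$.

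Finally, put $T(0)=1$ and $T(k+1)=2^{T(k)}$.

## 3. Some algebras built from a table

**Lemma 1.** *Let $x,a$ be elements of a BCI-algebra, and let $u,v,w$ be monomials in its elements.*

(a) *If $x*(ua)=o$ and $a*v=o$, then $x*(uv)=o$.*

(b) *If $x*u=o$ and $\iota(w)=0$, then $x*(uw)=o$.*

**Proof.** (a) We have $x*u\le a$, so $(x*u)*v\le a*v=o$. Now use the minimality of $o$.

(b) By (2.3), $x*(uw)=o*w=-\iota(w)=o$. ∎

**Lemma 2.** *Let $q$ map a finite alphabet to an abelian group $H$, so that every element of $H$ is the weight of a monomial. Let $\preceq$ be a preorder on monomials such that*

- *$u\preceq v$ implies $q(u)=q(v)$, and $su\preceq sv$ for all $s$;*
- *$1\preceq w$ for every null $w$.*

*Let $Y$ consist of the nonempty upward closed sets of monomials on which $q$ is constant. Writing $\uparrow$ for upward closure, put*
$$U*V=\{s: sV\subseteq U\},\qquad U\circ V={\uparrow}(UV),\qquad o={\uparrow}1=q^{-1}(0).$$
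*Then $Y$ is a BCI-algebra with condition (S), ordered by reverse inclusion. Its center is isomorphic to $H$, and its branches are distributive lattices. Moreover, $U*{\uparrow}v=\{s:sv\in U\}$.*

**Proof.** The set $U*V$ is upward closed, and its elements have weight $q(U)-q(V)$. To see that it is nonempty, take $u\in U$ and a monomial $s$ of weight $-q(V)$. Then $u\preceq usv$ for all $v\in V$, so $us\in U*V$. Clearly $U\circ V\in Y$ as well.

The only member of $Y$ containing $1$ is $o$. Hence $U*V=o$ exactly when $V\subseteq U$, which gives axioms 3 and 4. Also
$$(U*V)*W=\{s:sVW\subseteq U\}=U*(V\circ W).$$
Axioms 1 and 2 now reduce to the inclusions
$$(U*W)(W*V)V\subseteq U,\qquad (U*V)V\subseteq U,$$
which follow from the definition of $*$.

The minimal elements are the full fibres of $q$, and $q^{-1}(g)*q^{-1}(h)=q^{-1}(g-h)$. So the center is isomorphic to $H$.

A branch consists of the members of $Y$ contained in one fibre. It is closed under unions. It is also closed under intersections: if $u\in U$ and $v\in V$ have weight $g$, and $q(s)=-g$, then $uvs\in U\cap V$.

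The last formula holds because $U$ is upward closed and $\preceq$ is compatible with multiplication. ∎

Through Section 5, $B$ is a table or an (S)-table in $X$, with $n$ elements. Monomials are over the alphabet $B$.

A *grading* is a map $p:B\to G$, where $G$ is an abelian group generated by $p(B)$, such that

- $p(o)=0$;
- $p(c)=p(a)-p(b)$ for every entry $a*b=c$;
- $p(c)=p(a)+p(b)$ for every entry $a\circ b=c$.

It is *sound* if $p(w)=0$ implies $\iota(w)=0$ for all monomials $w$. For example, $\iota|_B$ is a sound grading, with values in the subgroup of $I_X$ that $\iota(B)$ generates.

Let $\mathcal D(p)$ be the set of pairs $(c,u)$, with $c\in B$ and $u$ a monomial, that can be derived by the following rules.

- **(R1)** The pairs $(c,c)$ and $(o,1)$ need no premises.
- **(R2)** From $(c,ua)$ and $(a,v)$ derive $(c,uv)$.
- **(R3)** For an entry $a*b=c$, derive either of $(c,u)$ and $(a,ub)$ from the other.
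- **(R4)** For an entry $a\circ b=d$, derive either of $(c,ud)$ and $(c,uab)$ from the other.
- **(R5)** If $p(w)=0$, from $(c,u)$ derive $(c,uw)$.

Only (R5) depends on $p$.

**Lemma 3.** *If $(c,u)\in\mathcal D(p)$, then $p(c)=p(u)$. If $p$ is also sound, then $c*u=o$ in $X$.*

**Proof.** Each rule preserves the first assertion. For the second, use Lemma 1 for (R2) and (R5). Rule (R3) follows from (2.1), and (R4) from the identity defining $\circ$. ∎

**Lemma 4.** *Let $q:B\to H$ be a grading with $H$ finite. There is an algebra $Y(q)$ as in Lemma 2 such that*
$$\varphi(c)=\{u:(c,u)\in\mathcal D(q)\}$$
*defines a map $B\to Y(q)$ preserving $o$ and all entries.*

*Suppose also that, for every $(c,u)\in\mathcal D(q)$, some divisor $v$ of $u$ has $|v|\le t$ and $(c,v)\in\mathcal D(q)$. Then $|Y(q)|\le 2^{|H|(t+1)^n}$.*

**Proof.** Write $\mathcal D=\mathcal D(q)$. Since $H$ is finite, each of its elements is the weight of a monomial. Define $u\preceq v$ to mean that $(c,su)\in\mathcal D$ implies $(c,sv)\in\mathcal D$, for all $c$ and $s$.

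This preorder is compatible with multiplication, and (R5) gives $1\preceq w$ for null $w$. Suppose $u\preceq v$, and choose $s$ with $su$ null. Then $(o,su)\in\mathcal D$, so $(o,sv)\in\mathcal D$, and $q(u)=q(v)$ by Lemma 3. Thus Lemma 2 applies and gives $Y(q)$.

By (R2), $(c,u)\in\mathcal D$ implies $c\preceq u$. The converse follows from $(c,c)\in\mathcal D$. Hence $\varphi(c)={\uparrow}c\in Y(q)$. Also $\varphi(o)=q^{-1}(0)$.

For an entry $a*b=c$, rule (R3) gives
$$\varphi(a)*\varphi(b)=\{s:(a,sb)\in\mathcal D\}=\varphi(c).$$
For an entry $a\circ b=d$, rule (R4) gives $\varphi(a)\circ\varphi(b)={\uparrow}(ab)={\uparrow}d=\varphi(d)$.

Under the extra hypothesis, $(c,u)\in\mathcal D$ holds exactly when $q(u)=q(c)$ and $u$ has a divisor $v$ with $|v|\le t$ and $(c,v)\in\mathcal D$. So two monomials are equivalent under $\preceq$ whenever they have the same weight and the same truncated exponents $\min(u_a,t)$. There are at most $|H|(t+1)^n$ equivalence classes, and each member of $Y(q)$ is a union of classes. ∎

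It remains to choose $q$ so that $\varphi$ is injective, and to verify the extra hypothesis. The next lemma does both.

## 4. Passing to a finite center

Let $p:B\to G$ be a grading. Call a positive integer $K$ a *splitting bound* for $p$ if every monomial of length greater than $K$, with weight in $p(B)$, has a null divisor other than $1$ and itself.

Such a bound exists. Among the nonempty monomials of one weight that have no such divisor, none divides another, so (2.4) applies. Since $0\in p(B)$, induction on length gives:

**(4.1)** Every monomial with weight in $p(B)$ is a product $rw_1\cdots w_s$ of monomials of length at most $K$, with all $w_i$ null. If the monomial is null, so is $r$.

Define
$$t_0=1,\qquad \ell_j=K(1+nt_j),\qquad t_{j+1}=2^{\,n(\ell_j+1)^n}(t_j+2K+2),$$
and put $t(n,K)=t_{n+1}$. For $S\subseteq B$, let $G_S$ be the subgroup generated by $p(S)$.

**Lemma 5.** *Let $K$ be a splitting bound for $p$, and let $t=t(n,K)$. Let $\pi:G\to H$ be a surjective homomorphism such that*
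$$\pi\big(p(c)-p(v)\big)\in\pi(G_S)\ \Longrightarrow\ p(c)-p(v)\in G_S \tag{4.2}$$
*for all $S\subseteq B$, all $c\in B$ and all monomials $v$ with $|v|\le t$.*

*If $(c,u)\in\mathcal D(\pi p)$ and $p(c)=p(u)$, then $u$ has a divisor $v$ with $|v|\le t$ and $(c,v)\in\mathcal D(p)$.*

**Proof.** Here "weight" and "null" refer to $p$. Call $S\subseteq B$ *admissible* if it is the set of letters of a null monomial. The empty set is admissible, and so is a union of admissible sets. We shall treat the letters of an admissible set as available in unlimited supply.

Given an admissible $S$, let $\bar u$ denote $u$ with all letters of $S$ deleted. We use three terms.

- A pair $(c,u)$ is *$S$-balanced* if $p(c)-p(u)\in G_S$.
- An *$S$-witness* for $(c,u)$ is a monomial $v$ such that $(c,v)\in\mathcal D(p)$ and $\bar v$ divides $\bar u$.
- The *type* of $(c,u)$ is $(c,\bar u)$.

The first two notions depend only on the type. We prove the following by induction on $j$. The case $S=\emptyset$ is the lemma.

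*Claim. If $S$ is admissible and $|B\setminus S|=j$, then every $S$-balanced pair in $\mathcal D(\pi p)$ has an $S$-witness of length at most $t_{j+1}$.*

Fix $S$, and assume the claim for all larger admissible sets.

**Step 1.** *If $(c,u)$ is $S$-balanced, there are monomials $\hat u$ of weight $p(c)$ that agree with $u$ outside $S$ and have arbitrarily large exponents at all letters of $S$.*

Write $p(c)-p(\bar u)$ as an integer combination of the $p(a)$, $a\in S$. Add to its coefficients a large multiple of the exponent vector of a null monomial whose set of letters is $S$. Use the resulting numbers as the exponents on $S$.

**Step 2.** *Consider an application of one of (R2)–(R5) for the grading $\pi p$. If its premises are $S$-balanced and have $S$-witnesses of length at most $x$, then its conclusion has an $S$-witness of length at most $2x+2K+2$.*

For (R5), keep the same witness.

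For (R2), let $u'$ and $v'$ be witnesses for $(c,ua)$ and $(a,v)$. If $a$ does not occur in $u'$, then $u'$ is a witness for $(c,uv)$. Otherwise $(u'/a)v'$ is one, by (R2) in $\mathcal D(p)$.

Each direction of (R3) or (R4) derives $(c,ue)$ from $(c',ue')$, where $|e|,|e'|\le2$ and $u$ is arbitrary. Let $v$ be a witness for the premise. By Step 1 there is a monomial $\hat u$ of weight $p(c')$ that agrees with $ue'$ outside $S$ and is divisible by both $v$ and $e'$.

The quotient $\hat u/v$ is null. By (4.1), it is a product of null monomials of length at most $K$. Since $|e'|\le2$, some product $w$ of at most two of these factors satisfies $e'\mid vw$. Write $vw=se'$.

Now $(c',se')\in\mathcal D(p)$ by (R5), and so $(c,se)\in\mathcal D(p)$ by the rule under consideration. Since $se'$ divides $\hat u$, we have $\bar s\mid\bar u$. Thus $se$ is a witness for $(c,ue)$, of length at most $x+2K+2$.

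**Step 3.** *An $S$-balanced pair $(c,u)\in\mathcal D(\pi p)$ with $|\bar u|>\ell_j$ has an $S$-witness of length at most $t_j$.*

For $j=0$ there is no such pair. Otherwise take $\hat u$ as in Step 1, and factor it as $rw_1\cdots w_s$ by (4.1). Since $|\bar u|>K+Knt_j$, more than $nt_j$ of the factors $w_i$ contain a letter outside $S$.

Call a letter $a\notin S$ *scarce* if $u_a<t_j$. At most $nt_j$ factors contain a scarce letter. Hence some $w_i$ contains a letter outside $S$ and no scarce letter. Adding its letters to $S$ gives a strictly larger admissible set $S'$.

The pair $(c,u)$ is $S'$-balanced, so by induction it has an $S'$-witness $v$ with $|v|\le t_j$. For $a\in S'\setminus S$ we have $v_a\le t_j\le u_a$. Therefore $v$ is also an $S$-witness.

**Step 4.** It remains to treat the $S$-balanced pairs in $\mathcal D(\pi p)$ with $|\bar u|\le\ell_j$. They have at most $n(\ell_j+1)^n$ types. To each type assign the least height of a derivation, for $\pi p$, of a pair of that type. List the types as $\tau_1,\tau_2,\dots$ in nondecreasing order of this height.

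Put $x_0=t_j$ and $x_i=2x_{i-1}+2K+2$. We show by induction on $i$ that $\tau_i$ has a witness of length at most $x_i$.

Take a derivation of least height for $\tau_i$. If it is an instance of (R1), the pair supplies its own witness. Otherwise, each premise $(c',u')$ of its last rule satisfies
$$|\bar u'|\le \ell_j+2\le t .$$
By Lemma 3, $\pi p(c')=\pi p(u')$, so $\pi\big(p(c')-p(\bar u')\big)\in\pi(G_S)$. By (4.2), the premise is $S$-balanced.

The premise therefore either falls under Step 3 or has a type that precedes $\tau_i$. In both cases it has a witness of length at most $x_{i-1}$. Step 2 gives a witness for $\tau_i$ of length at most $x_i$.

Finally, $x_i\le2^i(t_j+2K+2)\le t_{j+1}$. This proves the claim. ∎

## 5. Finite completions

**Proposition.** *Let $p$ be a sound grading with splitting bound $K$. Let $\pi$ be a homomorphism onto a finite group $H$ that satisfies (4.2) with $t=t(n,K)$. Then $Y(\pi p)$ is a completion of $B$, and*
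$$|Y(\pi p)|\le2^{|H|(t'+1)^n},\qquad\text{where } t'=t(n,|H|).$$

**Proof.** Put $q=\pi p$, and take $\varphi$ from Lemma 4. Suppose $\varphi(a)\le\varphi(b)$. Then $b\in\varphi(b)\subseteq\varphi(a)$, so $(a,b)\in\mathcal D(q)$ and $q(a)=q(b)$. Condition (4.2) with $S=\emptyset$ gives $p(a)=p(b)$. By Lemma 5 and (R5), $(a,b)\in\mathcal D(p)$. By Lemma 3, $a\le b$ in $X$. Hence $\varphi$ is injective.

The number $|H|$ is a splitting bound for $q$. Indeed, a longer word has two nonempty prefixes of equal weight, and their quotient is a null divisor of the required kind. Apply Lemma 5 again, now to $q$ and the identity map of $H$, for which (4.2) is automatic. This gives the extra hypothesis of Lemma 4 with the bound $t'$. ∎

**Theorem 1.** *Every table and every (S)-table has a finite completion. The completion can be chosen to have condition (S) and branches that are distributive lattices. Its center can at the same time be taken to be $G/mG$ for some $m\ge1$, where $G$ is the subgroup of $I_X$ generated by $\iota(B)$.*

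**Proof.** Take $p=\iota|_B$ and a splitting bound $K$. Condition (4.2) involves finitely many elements $g=p(c)-p(v)$ and finitely many subgroups $G_S$.

Each $G/G_S$ is a finitely generated abelian group. So if $g\notin G_S$, there is an $m\ge1$ with $g\notin G_S+mG$, and every multiple of $m$ has the same property. For a common multiple $m$, the map $G\to G/mG$ satisfies (4.2). The Proposition and Lemma 2 now give the result. ∎

The following consequences are drawn in the usual way [2, 4].

**Corollary 1.** *The following hold for BCI-algebras, and also for BCI-algebras with condition (S) in the language containing $\circ$.*

(a) *A universal sentence true in all finite members of the class is true in all members.*

(b) *Every finitely presented member is residually finite.*

(c) *The universal theory of the class is decidable.*

**Proof.** (a) If the sentence fails at some assignment, form a table from $o$ and the values of all its subterms. The sentence fails in every completion of this table.

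(b) Given $a\ne b$, form a table from $o$, the generators, and the values of all subterms of the defining relations and of terms representing $a$ and $b$. In a finite completion, the images of the generators satisfy the relations. The induced homomorphism separates $a$ from $b$.

(c) Enumerate simultaneously the proofs from the finitely many axioms and the finite algebras. By (a), one finds a proof or a counterexample. ∎

**Example.** Theorem 1 depends on the exchange law in (2.1). Consider the maps $x\mapsto 2^kx+r$, with $k\in\mathbb Z$ and real $r\ge0$, under composition. Compare two maps, by their values of $r$, only when they have the same $k$.

This ordered monoid has a minimal identity, and it has both residuals, given by truncated differences. It is thus a noncommutative analogue of a BCI-algebra with condition (S). Its center is $\mathbb Z$, and the branch of the identity is the BCK-algebra $[0,\infty)$.

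For $g(x)=2x$ and $h(x)=x+1$ we have $h<ghg^{-1}$. No finite ordered monoid contains this configuration, because an order automorphism of a finite poset cannot move an element strictly upward. So finite embeddability of the center and of the branch of the identity does not suffice in this setting.

We now bound the order of a completion. Put $\Delta=(3^n)!$.

**Lemma 6.** *Let $\Lambda\subseteq\mathbb Z^n$ be generated by vectors of $\ell^1$-norm at most $3$. There is an integer $n\times n$ matrix $L$, with entries of absolute value at most $3^n$, such that $L\Lambda=0$, and $\Delta s\in\Lambda$ whenever $s\in\mathbb Z^n$ and $Ls=0$.*

**Proof.** Take a maximal independent set of the generators as the rows of a matrix. All its minors have absolute value at most $3^n$. Fix a nonzero minor $\delta$ of maximal size.

Border this minor by a variable row $s$ and by each remaining column in turn. The resulting determinants are integer linear forms in $s$, with coefficients bounded by $3^n$. Their common kernel is the rational span of $\Lambda$. Let these forms, padded with zero rows, be the rows of $L$.

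If $s\in\mathbb Z^n$ and $Ls=0$, Cramer's rule gives $\delta s\in\Lambda$. Since $\delta$ divides $\Delta$, the lemma follows. ∎

**Theorem 2.** *There is an absolute constant $C$ such that every table or (S)-table with $n$ elements has a completion of order at most $T(Cn)$.*

**Proof.** Let $(\mathbf e_a)_{a\in B}$ be the standard basis of $\mathbb Z^B$. Let $\Lambda$ be generated by

- $\mathbf e_o$;
- $\mathbf e_c-\mathbf e_a+\mathbf e_b$, for entries $a*b=c$;
- $\mathbf e_c-\mathbf e_a-\mathbf e_b$, for entries $a\circ b=c$.

The natural map $p:B\to G=\mathbb Z^B/\Lambda$ is a grading. It is sound, because $\iota|_B$ factors through it. For $S\subseteq B$, let $L_S$ be the matrix that Lemma 6 gives for $\Lambda_S=\Lambda+\mathbb Z^S$.

*A splitting bound.* Put
$$K=\big((2(n+1)3^n+1)\Delta\big)^n .$$
Let $a_1\cdots a_s$ have weight $p(c)$, with $s>K$. The vectors $L_\emptyset\mathbf e_{a_i}$ and $-L_\emptyset\mathbf e_c$ sum to zero. Apply (2.5) in the maximum norm, and then delete the extra vector. This orders the letters so that the exponent vector of every prefix has an image under $L_\emptyset$ of norm at most $(n+1)3^n$.

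Two nonempty prefixes therefore have the same image and congruent exponent vectors modulo $\Delta$. Their quotient is null by Lemma 6. So $K$ is a splitting bound.

*A finite quotient.* Put $t=t(n,K)$, $m=(t+2)\Delta$ and $H=G/mG$. Suppose that $y\in\Lambda_S+m\mathbb Z^B$ has $\ell^1$-norm at most $t+1$, and write $y=\lambda+ms$ with $\lambda\in\Lambda_S$.

The entries of $mL_Ss=L_Sy$ have absolute value at most $3^n(t+1)<m$. Hence $L_Ss=0$, so $ms\in\Lambda_S$ and $y\in\Lambda_S$. This proves (4.2). Also $|H|\le m^n$.

*The order.* There is an absolute constant $c_0$ such that $n,K,t_j\le T(i)$ implies $t_{j+1}\le T(i+c_0)$. Thus passing from $K$ to $t(n,K)$ adds $O(n)$ to the height of a tower bounding $n$ and $K$. It follows in turn that $K$, $t$, $|H|$ and $t(n,|H|)$ are at most $T(O(n))$. The Proposition completes the proof. ∎

## 6. Tables that need many branches

**Theorem 3.** *For every $k\ge1$ there is a table $B$ with $O(k)$ elements, in a BCI-algebra $X$ with infinite cyclic center, such that $B$ meets only three branches of $X$ and every completion of $B$ has more than $T(k)/6$ branches.*

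**Proof.** We use an alphabet of $O(k)$ letters. The letters $y,y'$ have weight $1$, the letters $z,z'$ have weight $-1$, and all others have weight $0$. Let $u\preceq v$ mean that $v=uw$ with $w$ null. Let $X$ be the algebra of Lemma 2, whose center is $\mathbb Z$.

We identify each letter $a$ with ${\uparrow}a\in X$. A *state* is a member of $X$ consisting of null monomials.

**Relations.** We use two kinds of relations between states.

- $V[f]\Rightarrow U[e]$ stands for $U*e\le V*f$, where $e$ and $f$ are monomials of equal weight. It holds in $X$ exactly when $sf\in V$ implies $se\in U$ for all $s$.
- $VW\Rightarrow U$ stands for $U*V\le W$. It holds in $X$ exactly when $VW\subseteq U$.

We shall list $O(k)$ relations of bounded length that hold in $X$. The table $B$ consists of $o$, the letters, the values of all subterms of these relations, and one further element named at the end. All these elements will have weight $-1$, $0$ or $1$.

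Suppose that $\varphi:B\to Y$ is a completion with $m\le T(k)/6$ branches. Write $U\vdash u$ if $\varphi(U)*u=o$ in $Y$, each letter of $u$ being replaced by its image. The relations are preserved by $\varphi$. So (2.1) and Lemma 1 give the following rules.

- If $V[f]\Rightarrow U[e]$ is listed and $V\vdash sf$, then $U\vdash se$.
- If $VW\Rightarrow U$ is listed, $V\vdash u$ and $W\vdash v$, then $U\vdash uv$.
- If $U\vdash u$, then $U\vdash ua$ for every letter $a$ of weight $0$, since $o*a=o$ is an entry.
- If $U\vdash u$, then $U\vdash ua^m$ for every letter $a$, since $|I_Y|=m$.

**Stages.** Let $\Phi$ be a condition on exponents that is preserved when they increase and is satisfied by some null monomial. Let $Z$ be a set of letters, called *retired*. Write $\langle\Phi\rangle_Z$ for the state consisting of the null monomials that satisfy $\Phi$ or contain a letter of $Z$.

In every relation below, the retired set of $U$ contains those of the states on the left, and $f$ contains no letter retired for $V$. To verify a relation in $X$, we may therefore assume that $s$, or the product in question, has no letter retired for $U$. It then suffices to compare the conditions $\Phi$.

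Each stage starts with a letter $d$ of weight $0$ and a state $D=\langle u_d\ge N\rangle_Z$, where $d\notin Z$. We call $N$ its *threshold*. The stage ends with a letter $d'$ and a state $D'$ of the same form, which start the next stage. The letters $h$ and $d'$ below are new at each stage and have weight $0$.

Initially $Z=\emptyset$ and $D={\uparrow}d$. The threshold is $1$, and $D\vdash d$.

**Case (i): raising the threshold from $N$ to $2^N$.** This adapts a construction of [12]. Put
$$P=\big\langle u_{d'}\ge2^{\,N-u_d-u_h/2}\big\rangle_Z,\qquad Q=\big\langle u_{d'}\ge2^{\,N+1-(u_d+u_h)/2}\big\rangle_Z,$$
$$D'=\langle u_{d'}\ge2^N\rangle_{Z\cup\{d,h\}}.$$
List the relations
$$D[1]\Rightarrow P[d'],\qquad PP\Rightarrow Q,\qquad Q[d]\Rightarrow Q[h],$$
$$Q[h^2]\Rightarrow P[1],\qquad P[h^2]\Rightarrow P[d],\qquad P[1]\Rightarrow D'[1].$$
The second holds in $X$ because $2^\alpha+2^\beta\ge2^{1+(\alpha+\beta)/2}$. The others follow by substitution.

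Suppose $D\vdash d^N$. Then $P\vdash d^Nd'$. From $P\vdash d^{j+1}v$ we obtain successively
$$Q\vdash d^{2j+2}v^2,\qquad Q\vdash h^{2j+2}v^2,\qquad P\vdash h^{2j}v^2,\qquad P\vdash d^jv^2 .$$
After $N$ rounds, the last relation gives $D'\vdash(d')^{2^N}$.

Apply this case $k$ times. With $T=T(k)$, we reach threshold $T$ and $D\vdash d^T$.

**Case (ii): using the finite center.** Put
$$L=\langle u_d+3u_y\ge T\rangle_Z,\qquad R=\langle u_d+3u_z\ge T\rangle_Z,$$
$$P=\langle 2u_y+u_{d'}>T\rangle_{Z\cup\{d,y',z'\}},\qquad D'=\langle u_{d'}>T\rangle_{Z\cup\{d,y,y',z,z'\}}.$$
List the relations
$$D[1]\Rightarrow L[1],\qquad L[d^3y']\Rightarrow L[y],\qquad D[1]\Rightarrow R[1],\qquad R[d^3z']\Rightarrow R[z],$$
$$LR\Rightarrow P,\qquad P[yz]\Rightarrow P[(d')^2],\qquad P[1]\Rightarrow D'[1].$$

Only $LR\Rightarrow P$ needs more than substitution. Let $u\in L$ and $v\in R$ contain no letter of $Z\cup\{d,y',z'\}$. Then $u_y\ge T/3$ and $v_z\ge T/3$. Since $v$ is null, $v_y=v_z$. So $2(uv)_y\ge4T/3>T$, as required.

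In $Y$, choose a multiple $r$ of $m$ with $T/3\le r\le T/2$. This is possible because $m\le T/6$. From $L\vdash d^T$ we get $L\vdash d^{3r}(y')^r$, and hence $L\vdash y^r$. Likewise $R\vdash z^r$. Therefore $P\vdash y^rz^r$, then $P\vdash(d')^{2r}$, and finally
$$D'\vdash(d')^T .$$
The threshold of $D'$ in $X$, however, is $T+1$.

**Case (iii): lowering the threshold from $2^N+1$ to $N+1$.** This adapts the doubling loop of [8]. Put
$$P=\big\langle2^{u_{d'}}(u_d+u_h/2)>2^N\big\rangle_Z,\qquad Q=\big\langle2^{u_{d'}-1}(u_d+u_h)>2^N\big\rangle_Z,$$
$$D'=\langle u_{d'}>N\rangle_{Z\cup\{d,h\}}.$$
List the following relations, all of which hold in $X$ by substitution:
$$D[1]\Rightarrow P[1],\qquad P[1]\Rightarrow Q[d'],\qquad Q[d]\Rightarrow Q[h],$$
$$Q[1]\Rightarrow P[1],\qquad P[h^2]\Rightarrow P[d],\qquad P[d]\Rightarrow D'[1].$$

Suppose $D\vdash d^{2^N}$. Then $P\vdash d^{2^N}$. From $P\vdash d^{2j}v$ we obtain successively
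$$Q\vdash d^{2j}vd',\qquad Q\vdash h^{2j}vd',\qquad P\vdash h^{2j}vd',\qquad P\vdash d^jvd' .$$
After $N$ rounds we have $P\vdash d(d')^N$, and so $D'\vdash(d')^N$.

Apply this case $k$ times after Case (ii). We reach a state $D$ of threshold $2$ with $D\vdash d$. The further element of $B$ is $D*d$, and we have shown that $\varphi(D*d)=o$. But the monomial $d$ does not belong to $D$, so $D*d\ne o$ in $X$. This contradicts the injectivity of $\varphi$. ∎

**Corollary 2.** *Let $f(n)$ be the least number such that every table with at most $n$ elements has a completion of order at most $f(n)$. Define $g(n)$ in the same way, counting the branches of the completion. There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,*
$$T(\lfloor cn\rfloor)\le g(n)\le f(n)\le T(Cn).$$

**Proof.** Combine Theorems 2 and 3, noting that $T(k)/6\ge T(k-1)$ for $k\ge4$. ∎
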